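# FENCHEL DUALITY IN FINITE DIMENSIONAL ORDERED VECTOR SPACES AND THE OPTIMAL DILATION OF THE ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Summary.**

Let $f$ and $-g$ be convex maps from convex subsets of $\mathbb R^n$ into $\mathbb R^m$, $m\ge2$, ordered by a closed pointed cone $C$ with interior points. Suppose that the relative interiors of their domains meet, and that $\mu=\inf(f-g)$ exists and is a limit of values of $f-g$. Zowe [12] proved that $\mu$ is the maximum of the dual program $\sup(g^c(Y)-f^c(Y))$, provided that a strictly positive scalarization of the problem has only one dual solution.

We remove this proviso and determine exactly what its removal costs. If the scalar dual solutions form a set of dimension at most $k$, the duality theorem holds in the order obtained by dilating a base of $C$, about a suitable point of that base, with ratio $1+\tau_k$. The number $\tau_k$ is defined by traces of positive maps and satisfies $\tau_k\le\min(k,m-2)$. For every cone, every base and every $k$, no smaller ratio serves for all such problems. Zowe's theorem is the case $k=0$, in which there is no dilation. In terms of $n$ and $m$ alone, the best ratio is $1+\min(n,m-2)$.

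Uniqueness is known to be unnecessary in order complete vector lattices [12], [13], and the unrestricted validity of theorems of this kind characterizes order completeness [4]. The results below cover the finite dimensional orders that are not lattices as well. As in [12], infima and suprema are meant in the order sense. Duality for efficient points, as in [2], is a different question.

**1. Dilated order cones and the numbers $\tau_k$.**

By an *order cone* we mean a closed convex cone that has interior points and contains no line. We fix an order cone $C\subseteq\mathbb R^m$, $m\ge2$, and a vector $v_0$ in the interior of the dual cone $C^*$. Then
$$B=\{z\in C\mid v_0^\top z=1\}$$
is a compact convex base of $C$. For $b\in B$ and $s\ge0$ put

$$T_{b,s}=I+s\,bv_0^\top,\qquad C(b,s)=T_{b,s}^{-1}C. \tag{1.1}$$

The matrix $T_{b,s}$ has determinant $1+s$ and maps $C$ into itself. Hence $C(b,s)$ is an order cone containing $C$. Its base in the hyperplane $v_0^\top z=1$ is $b+(1+s)(B-b)$, the image of $B$ under the dilation with centre $b$ and ratio $1+s$. The cone $C(b,s)$ grows with $s$, and $C(b,0)=C$.

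An $m\times m$-matrix $W$ is called *positive* if $WC\subseteq C$. For positive $W$ we write $\|W\|=\max\{v_0^\top Wz\mid z\in B\}$. Then

$$\max_{b\in B}\operatorname{tr}(T_{b,s}W)=\operatorname{tr}W+s\|W\|. \tag{1.2}$$

We have $v_0^\top W^jz\le\|W\|^j$ for $z\in B$, and $B$ spans $\mathbb R^m$. So the entries of $W^j$ are bounded by a constant times $\|W\|^j$. In particular the spectral radius satisfies $\rho(W)\le\|W\|$, and the positive $W$ with $\|W\|\le1$ form a compact convex set.

For a subspace $H\subseteq\mathbb R^N$ let $H_+=H\cap\mathbb R^N_+$. For $k=0,1,2,\dots$ let $\mathcal W_k$ be the set of all products $W=ZV$, where

- $H$ is a subspace of codimension at most $k$ in some $\mathbb R^N$, and contains a vector whose coordinates are all positive;
- $V:\mathbb R^m\to H$ and $Z:H\to\mathbb R^m$ are linear, with $VC\subseteq H_+$ and $ZH_+\subseteq C$.

Thus the members of $\mathcal W_k$ are the positive maps that factor positively through a polyhedral cone whose number of facets exceeds its dimension by at most $k$. We define

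$$\begin{aligned}\tau_k&=\sup\{-\operatorname{tr}W\mid W\in\mathcal W_k,\ \|W\|\le1\},\\ \tau&=\max\{-\operatorname{tr}W\mid W\text{ positive},\ \|W\|\le1\}.\end{aligned}\tag{1.3}$$

These numbers depend only on $C$ and $v_0$. Since $\mathcal W_k$ is stable under multiplication by nonnegative scalars, we have $0\le\tau_0\le\tau_1\le\dots\le\tau$ and

$$\operatorname{tr}W+\tau_k\|W\|\ge0\quad\text{for all }W\in\mathcal W_k. \tag{1.4}$$

(1.5) **LEMMA.**

(a) *$\tau_k\le k$. In particular $\tau_0=0$.*

(b) *$\tau_k\to\tau$ as $k\to\infty$. If $C$ is polyhedral with $N$ facets, then $\tau=\tau_{N-m}\le N-m$.*

(c) *$\tau\le m-2$, with equality if and only if $B$ is centrally symmetric.*

**PROOF.** (a): Let $W=ZV\in\mathcal W_k$. The map $A_0=VZ:H\to H$ has the same nonzero eigenvalues as $W$, with the same multiplicities, and it leaves $H_+$ invariant. Each coordinate of $A_0x$ is therefore a linear form on $H$ that is nonnegative on $H_+$. By Farkas' lemma it is the restriction of a linear form on $\mathbb R^N$ with nonnegative coefficients. Hence $A_0$ is the restriction of an $N\times N$-matrix $A$ with nonnegative entries.

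Let $p\in H$ have positive coordinates. The entries of $A^j$ are bounded by a constant times the length of $A^jp=A_0^jp$. So $\rho(A)\le\rho(A_0)=\rho(W)\le\|W\|$. Since $H$ is invariant under $A$, the eigenvalues of $A$ are those of $A_0$ together with at most $k$ others. Thus
$$0\le\operatorname{tr}A\le\operatorname{tr}A_0+k\rho(A)\le\operatorname{tr}W+k\|W\|.$$

(b): Suppose that $WC\subseteq P\subseteq C$, where $P$ is a polyhedral order cone with $N$ facets. Write $P=\{z\mid Fz\ge0\}$, with an $N\times m$-matrix $F$ of rank $m$ that has no zero row. The choice $H=F\mathbb R^m$, $V=FW$, $Z=F^{-1}$ shows that $W\in\mathcal W_{N-m}$. If $C$ is polyhedral we may take $P=C$, and the second assertion follows.

In general, let $W$ be positive with $\|W\|\le1$, let $e\in B\cap C^\circ$, and put $W_\varepsilon=(1-\varepsilon)W+\varepsilon ev_0^\top$ for $0<\varepsilon<1$. Then $\|W_\varepsilon\|\le1$, and $W_\varepsilon B$ is a compact subset of $C^\circ$. Cover it by finitely many cubes contained in $C^\circ$, and let $P$ be their conical hull. This gives $W_\varepsilon\in\mathcal W_k$ for some $k$. Now let $\varepsilon\to0$.

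(c): By the Perron–Frobenius theorem for order cones [1, Chapter 1], $\rho(W)$ is an eigenvalue of every positive $W$. Hence
$$\operatorname{tr}W\ge\rho(W)-(m-1)\rho(W)\ge-(m-2)\|W\|.$$
If $B$ is symmetric about $b$, then $W=2bv_0^\top-I$ maps $B$ onto itself and has trace $2-m$. So $\tau=m-2$.

Conversely, let $\tau=m-2$. We may assume $m\ge3$, since otherwise $B$ is a segment. A matrix $W$ attaining the maximum in (1.3) then has the eigenvalues $1,-1,\dots,-1$. Its powers are bounded, so it is diagonalizable and $W^2=I$. For $z\in C$ we obtain
$$v_0^\top z=v_0^\top W^2z\le v_0^\top Wz\le v_0^\top z.$$
Thus $W^\top v_0=v_0$ and $WB=B$. The hyperplane $v_0^\perp$ is invariant and carries all the eigenvalues $-1$. So $W$ acts on the affine hull of $B$ as a reflection in a point. ∎

Several of these ingredients have been used for other purposes. The dilations (1.1) occur in the work of Fritz, Netzer and Thom [5] on the containment of spectrahedra, with ratio $m+1$ for general cones and $m-1$ for symmetric bases. Jenčová [7] detects incompatible measurements by the negative trace of a positive map that factors through a cone over a product of simplices. Definition (1.3) extends that idea.

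**2. The dual programs and two theorems.**

Let $K(f),K(g)\subseteq\mathbb R^n$ be convex, and let $f:K(f)\to\mathbb R^m$ and $g:K(g)\to\mathbb R^m$. We assume that $f$ and $-g$ are *$C$-convex*, that is, they satisfy the convexity inequality in the order of $C$. For an order cone $D\supseteq C$ and an $n\times m$-matrix $Y$ put
$$f^c(Y)=\sup\{Y^\top x-f(x)\mid x\in K(f)\},\qquad g^c(Y)=\inf\{Y^\top x-g(x)\mid x\in K(g)\},$$
where the bounds are formed in the order of $D$. We call $Y$ *feasible* if both exist. The two programs are

- P1: find $\inf S$, where $S=\{f(x)-g(x)\mid x\in K(f)\cap K(g)\}$;
- P2$(D)$: find $\sup\{g^c(Y)-f^c(Y)\mid Y\text{ feasible}\}$ in the order of $D$.

Writing $K^i$ for the relative interior of $K$, we use the first two hypotheses of [12, Theorem 1]:

$$K(f)^i\cap K(g)^i\ne\emptyset,\qquad \mu=\inf S\text{ exists in the order of }C,\qquad\mu\in\bar S. \tag{2.1}$$

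Because $\mu\in\bar S$, the vector $\mu$ is also the infimum of $S$ in the order of every $D\supseteq C$. So enlarging the cone changes neither the value nor the optimal solutions of P1.

For $v\in C^*$ let $f_v=v^\top f$ and $g_v=v^\top g$, with scalar conjugates $f_v^c$ and $g_v^c$. By (2.1), $\inf(f_v-g_v)=v^\top\mu$. Fenchel's theorem [9, Theorem 31.1] states that, when the relative interiors of the domains meet, such a finite infimum equals the maximum of $g_v^c-f_v^c$. Hence the convex sets
$$M_v=\{y\in\mathbb R^n\mid g_v^c(y)-f_v^c(y)=v^\top\mu\},\qquad v\in C^*,$$
are nonempty. The result to be improved is the following ([12, Theorem 1] and the remark after it).

(2.2) **THEOREM** (Zowe). *Assume (2.1). If $M_{v_0}$ is a single point, or if $C$ defines a lattice order, then* P2$(C)$ *has an optimal solution, with value $\mu$.*

Zowe's proof constructs a linear selection of $v\mapsto M_v$. For general set-valued maps with convex graph, such selections are known to exist over simplicial cones [10], and affine ones exist locally [11]. We keep his scalarization, but use it to enlarge the image space.

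Let $L$ be the linear span of $K(f)-K(g)$. Adding a vector of $L^\perp$ to $y$ changes $f_v^c(y)$ and $g_v^c(y)$ by the same amount, so $M_v=(M_v\cap L)+L^\perp$. We call

$$k=\dim(M_{v_0}\cap L) \tag{2.3}$$

the *index* of the problem. Clearly $k\le\dim M_{v_0}\le n$.

Our first proposition separates $f$ and $g$ by an affine map, at the price of $k$ additional dimensions.

**PROPOSITION 1.** *Assume (2.1), and let $k$ be the index. There are an order cone $Q\subseteq\mathbb R^{m+k}$, an injective linear map $J:\mathbb R^m\to\mathbb R^{m+k}$ and an affine map $\ell:\mathbb R^n\to\mathbb R^{m+k}$ such that*

$$J^{-1}Q=C,\qquad J\mathbb R^m\cap Q^\circ\ne\emptyset, \tag{2.4}$$

$$\ell(x)-Jg(x)\in Q\ \text{ for }x\in K(g),\qquad J(f(x)-\mu)-\ell(x)\in Q\ \text{ for }x\in K(f). \tag{2.5}$$

**PROOF.** Let $G$ be the closed convex cone of all $(v,y,\alpha)\in C^*\times L\times\mathbb R$ with
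$$g_v(x)\le y^\top x-\alpha\ \text{ on }K(g),\qquad y^\top x-\alpha\le f_v(x)-v^\top\mu\ \text{ on }K(f).$$
These conditions say that $f_v^c(y)+v^\top\mu\le\alpha\le g_v^c(y)$. Since always $g_v^c-f_v^c\le v^\top\mu$, they hold exactly when $y\in M_v\cap L$ and $\alpha=g_v^c(y)$. Consequently the projection $\pi(v,y,\alpha)=v$ maps $G$ onto $C^*$. Moreover, the fibre $G_0$ of $G$ over $v_0$ is a convex set which projects bijectively onto $M_{v_0}\cap L$. So $\dim G_0=k$.

Put $U=G-G$, so that $\pi U=\mathbb R^m$. An element of $U\cap\ker\pi$ has the form $\gamma-\gamma'$, with $\gamma,\gamma'\in G$ and $\pi\gamma=\pi\gamma'=v$. Choose $\lambda>0$ with $v_0-\lambda v\in C^*$, and choose $\gamma''\in G$ over $v_0-\lambda v$. Then $\lambda\gamma+\gamma''$ and $\lambda\gamma'+\gamma''$ both lie in $G_0$. Thus $U\cap\ker\pi$ is the span of $G_0-G_0$, and $\dim U=m+k$.

Next we show that $G\cap\ker\pi=\{0\}$. If $(0,y,\alpha)\in G$, the function $y^\top x-\alpha$ is nonnegative on $K(g)$ and nonpositive on $K(f)$. It therefore vanishes at a common relative interior point, and hence on both sets. So $y\in L\cap L^\perp$, which gives $y=0$ and $\alpha=0$.

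Identify $\mathbb R^{m+k}$ with the space of linear forms on $U$. Let $Q$ be the cone of forms that are nonnegative on $G$. It is closed, and it contains no line because $G$ spans $U$. Define
$$(Jz)(v,y,\alpha)=v^\top z,\qquad \ell(x)(v,y,\alpha)=y^\top x-\alpha.$$
From $\pi G=C^*$ and $C^{**}=C$ it follows that $J$ is injective and $J^{-1}Q=C$. For $e\in C^\circ$, the form $Je$ is positive on $G\setminus\{0\}$ by the preceding paragraph. As $G$ is closed, $Je\in Q^\circ$. Finally, (2.5) restates the definition of $G$. ∎

The space $U$ does not involve $v_0$, so the index is the same for all interior points $v_0$ of $C^*$.

The second proposition leads back to $\mathbb R^m$. Its proof uses the standard duality between positive maps and sums of positive tensors of rank one, which also underlies [7] and [8].

**PROPOSITION 2.** *Let $Q\subseteq\mathbb R^{m+k}$ be an order cone, and let $J$ be an injective linear map satisfying (2.4). Let $s\ge0$ and a nonempty compact convex set $B'\subseteq B$ be such that*

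$$\max_{b\in B'}\operatorname{tr}(T_{b,s}W)\ge0\quad\text{for all }W\in\mathcal W_k. \tag{2.6}$$

*Then there are $b\in B'$ and a linear map $\Pi:\mathbb R^{m+k}\to\mathbb R^m$ with $\Pi Q\subseteq C$ and $\Pi J=T_{b,s}$.*

**PROOF.** Let $\mathcal P$ be the closed convex cone of all linear maps $\Pi$ with $\Pi Q\subseteq C$. If $\Pi\in\mathcal P$ and $\Pi J=0$, then $\Pi$ annihilates an interior point of $Q$. This gives $\pm\Pi q\in C$ for all small $q$, so $\Pi=0$. A linear map whose kernel meets a closed cone only at $0$ carries that cone onto a closed set. Therefore $\{\Pi J\mid\Pi\in\mathcal P\}$ is a closed convex cone.

Suppose that this cone misses the compact convex set $\{T_{b,s}\mid b\in B'\}$. Strict separation yields an $m\times m$-matrix $W\neq0$ with

$$\operatorname{tr}(\Pi JW)\ge0\ \text{ for all }\Pi\in\mathcal P,\qquad\operatorname{tr}(T_{b,s}W)<0\ \text{ for all }b\in B'. \tag{2.7}$$

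We show that $W\in\mathcal W_k$, which contradicts (2.6).

Let $\mathcal K$ be the convex cone generated by the matrices $qw^\top$ with $q\in Q$ and $w\in C^*$. Letting $q$ and $w$ run through compact bases, we see that $\mathcal K$ is generated by a compact subset of a hyperplane not containing $0$. Hence $\mathcal K$ is closed. Since $\operatorname{tr}(\Pi qw^\top)=w^\top\Pi q$, its dual cone is $\mathcal P$. By (2.7) and the bipolar theorem,
$$JW=\sum_{j=1}^Nq_jw_j^\top,\qquad q_j\in Q,\quad 0\ne w_j\in C^*.$$

Let $R$ be the matrix with columns $q_j$ and $V$ the matrix with rows $w_j^\top$, so that $JW=RV$. The subspace
$$H=\{x\in\mathbb R^N\mid Rx\in J\mathbb R^m\}$$
has codimension at most $k$ and contains $V\mathbb R^m$. We have $VC\subseteq H_+$, and $Ve$ has positive coordinates for $e\in C^\circ$. The map $Z=J^{-1}R$ is defined on $H$ and satisfies $ZH_+\subseteq J^{-1}Q=C$. Thus $W=ZV\in\mathcal W_k$. ∎

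We can now prove the duality theorem.

**THEOREM 1.** *Assume*

(1) *$K(f)^i\cap K(g)^i\ne\emptyset$,*

(2) *$\mu=\inf S$ exists in the order of $C$, and $\mu\in\bar S$.*

*Let $k$ be the index (2.3). Then there is a point $b\in B$ such that, for every order cone $D\supseteq C(b,\tau_k)$, the program* P2$(D)$ *has an optimal solution $Y_0$ and*
$$\mu=g^c(Y_0)-f^c(Y_0)=\max\{g^c(Y)-f^c(Y)\mid Y\text{ feasible}\}.$$
*Here $\tau_k\le\min(k,m-2)$.*

**PROOF.** The last assertion is contained in Lemma (1.5). Take $Q$, $J$ and $\ell$ from Proposition 1. By (1.2) and (1.4), condition (2.6) holds with $B'=B$ and $s=\tau_k$. Take $b$ and $\Pi$ from Proposition 2, and put $\Pi_0=T_{b,s}^{-1}\Pi$. Then $\Pi_0J=I$ and $\Pi_0Q\subseteq C(b,\tau_k)\subseteq D$.

Write the affine map $\Pi_0\ell$ as $x\mapsto Y_0^\top x-w$. Applying $\Pi_0$ to (2.5) gives
$$\begin{aligned}p(x)&:=Y_0^\top x-g(x)-w\in D&&\text{for }x\in K(g),\\ q(x)&:=w-\mu-(Y_0^\top x-f(x))\in D&&\text{for }x\in K(f).\end{aligned}$$
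So $w$ is a lower bound of the set defining $g^c(Y_0)$, and $w-\mu$ is an upper bound of the set defining $f^c(Y_0)$.

By (2) there are $x_j\in K(f)\cap K(g)$ with
$$p(x_j)+q(x_j)=f(x_j)-g(x_j)-\mu\to0.$$
An interior point of $D^*$ defines a linear form that dominates a positive multiple of the norm on $D$. Hence $p(x_j)\to0$ and $q(x_j)\to0$. Each of the two bounds thus lies in the closure of the set it bounds. As $D$ is closed, they are the infimum and the supremum:
$$g^c(Y_0)=w,\qquad f^c(Y_0)=w-\mu.$$

Finally, every feasible $Y$ satisfies $f(x_j)-g(x_j)-(g^c(Y)-f^c(Y))\in D$ by the definition of the conjugates. In the limit, $\mu-(g^c(Y)-f^c(Y))\in D$. ∎

**REMARK.** Theorem 1 contains both cases of (2.2). If $M_{v_0}$ is a single point, then $k=0$ and $\tau_k=0$. A lattice cone has exactly $m$ facets, so $\tau_k=0$ for all $k$ by (1.5)(b). In both cases we may take $D=C$.

The theorem can also be read with the order $D$ given in advance. One then takes for $C$ any smaller order cone for which $f$ and $-g$ are $C$-convex and (2.1) holds. If
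$$(1+\tau_k)B-\tau_kB\subseteq D,$$
then Zowe's conclusion holds in the given order $D$. This condition replaces his uniqueness hypothesis, and it is automatically satisfied when that hypothesis holds.

The centre $b$ may depend on $f$ and $g$. For the ratio $1+\tau$, however, one centre serves for all problems. By (1.2), (1.3) and the minimax theorem, there is a $b\in B$ with $\operatorname{tr}(T_{b,\tau}W)\ge0$ for all positive $W$. Proposition 2 then applies with $B'=\{b\}$ and $s=\tau$, and the proof of Theorem 1 is unchanged.

For the converse we need a simple observation. If $w-\lambda a\in D$ for all $\lambda>0$, then $-a\in D$. Hence, if $K(f)$ and $K(g)$ are cones and $f$ and $g$ are positively homogeneous, every $Y$ that is feasible for P2$(D)$ satisfies

$$f(x)-Y^\top x\in D\ \text{ on }K(f),\qquad Y^\top x-g(x)\in D\ \text{ on }K(g). \tag{2.8}$$

The following construction is modelled on the familiar obstruction to extending positive maps from a subspace of $\mathbb R^N$ (see [3]).

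**THEOREM 2.** *Let $C$, $v_0$ and $k$ be arbitrary, and let $0\le s<\tau_k$. Then there is, for some $n$, a problem of index at most $k$ which satisfies (1) and (2), and for which* P2$(C(b,s))$ *has no feasible point, whatever the choice of $b\in B$. The functions $f$ and $g$ can be taken linear on polyhedral cones.*

**PROOF.** Choose $W=ZV\in\mathcal W_k$ with $\|W\|\le1$ and $\operatorname{tr}W<-s$. Let $H\subseteq\mathbb R^N$ be the subspace belonging to this factorization. Put $n=N$ and
$$f=0\ \text{ on }K(f)=\mathbb R^N_+,\qquad g=-Z\ \text{ on }K(g)=H.$$
Condition (1) holds because $H$ contains a vector with positive coordinates. Since $0\in S=ZH_+\subseteq C$, condition (2) holds with $\mu=0$. The value $g^c_{v_0}(y)$ is finite only if $y^\top x=-v_0^\top Zx$ on $H$. So $M_{v_0}$ lies in an affine subspace of dimension at most $k$.

Suppose that $Y$ is feasible for $D=C(b,s)$. By (2.8), the columns $d_j$ of $-Y^\top$ lie in $D$. Also $Y^\top x+Zx\in D\cap-D=\{0\}$ for $x\in H$. The rows $w_j^\top$ of $V$ satisfy $w_j\in C^*$, and
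$$W=ZV=-Y^\top V=\sum_jd_jw_j^\top.$$
Since $T_{b,s}d_j\in C$, formula (1.2) gives
$$0\le\sum_jw_j^\top T_{b,s}d_j=\operatorname{tr}(T_{b,s}W)\le\operatorname{tr}W+s<0,$$
a contradiction. ∎

Together, the two theorems show that $1+\tau_k$ is exactly the least ratio of dilation that ensures duality for all problems satisfying (2.1) with index at most $k$.

**3. Special order cones.**

Formula (1.3) gives $\tau_k$ as a supremum, and we do not evaluate it for every cone. This section determines when it vanishes and treats two families of examples.

The first statement shows that, outside the lattice case, some dilation is needed as soon as the index is $1$. It rests on the classical link between separation and Riesz interpolation. Compare [8] for affine decision rules.

(3.1) *$\tau_1=0$ if and only if $C$ defines a lattice order.*

**PROOF.** For lattices see the Remark above. Let $\tau_1=0$, and suppose that $a_i\le a_j'$ in the order of $C$ for $i,j=1,2$. With $x^+=\max(x,0)$, define on $\mathbb R$
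$$f(x)=xa_1+x^+(a_1'-a_1),\qquad g(x)=xa_2'-x^+(a_2'-a_2).$$
Then $f$ and $-g$ are $C$-convex. The difference $f(x)-g(x)$ equals $x(a_1'-a_2)$ for $x\ge0$ and $|x|(a_2'-a_1)$ for $x\le0$. So (2.1) holds with $\mu=0$. Theorem 1 with $D=C$, followed by (2.8) at $x=\pm1$, yields a vector $y$ with $a_i\le y\le a_j'$ for all $i,j$.

Now let $a_1,a_2$ be arbitrary. Their common upper bounds form a nonempty closed subset of $a_1+C$. Let $a_1'$ minimize $v_0^\top z$ on this set, and let $a_2'$ be any other upper bound. The vector $y$ just found must equal $a_1'$, so $a_1'\le a_2'$. Hence $a_1'=\sup\{a_1,a_2\}$. ∎

Next, the general bounds are attained, already with the least possible number of variables.

(3.2) *Let $C=\{(t,u)\in\mathbb R\times\mathbb R^{m-1}\mid |u_i|\le t\text{ for all }i\}$ and $v_0=(1,0)$. For every $n\ge1$ there is a problem on $\mathbb R^n$ satisfying (2.1) for which* P2$(C(b,s))$ *has no feasible point whenever $b\in B$ and $0\le s<\min(n,m-2)$. Consequently $\tau_k=\min(k,m-2)$ for this cone, and $1+\min(n,m-2)$ is the best ratio in terms of $n$ and $m$ alone.*

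**PROOF.** There is nothing to prove for $m=2$. We may assume $n\le m-2$, since further variables can be added on which $f$ and $g$ do not depend. Let $x_1,\dots,x_{n+1}$ span $\mathbb R^n$ and have sum $0$. With the unit vectors $e_i$ of $\mathbb R^{m-1}$, put
$$a_i^\pm=\Big(\frac1{n+1},\ \pm e_i\Big),\qquad i=1,\dots,n+1.$$
For $x=\sum\lambda_ix_i$ define
$$p^\pm(x)=\sum_i\lambda_ia_i^\pm-(\min_i\lambda_i)\sum_ia_i^\pm.$$
This does not depend on the representation of $x$. Since $\sum_ia_i^\pm\in C$, the maps $p^\pm$ are $C$-convex and positively homogeneous.

Put $f(x)=p^+(x)$ and $g(x)=-p^-(-x)$. If we normalize by $\min\lambda_i=0$ and write $\lambda^*=\max\lambda_i$, then
$$f(x)-g(x)=\Big(\lambda^*,\ \sum_i(2\lambda_i-\lambda^*)e_i\Big)\in C.$$
So (2.1) holds with $\mu=0$.

Let $Y$ be feasible for $D=C(b,s)$. Applying (2.8) at $x_i$ and at $-x_i$ gives $a_i^\pm-Y^\top x_i\in D$. These two vectors have the same first coordinate $t_i$, and $\sum t_i=1$. Their images under $T_{b,s}$ lie in $C$, have first coordinate $(1+s)t_i$, and differ by $(0,2e_i)$. Hence $(1+s)t_i\ge1$. Summing over $i$ gives $s\ge n$. The remaining assertions follow from Theorem 1, because the index is at most $n$. ∎

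Finally we consider the Loewner order. We identify the real symmetric $d\times d$-matrices with $\mathbb R^m$, $m=d(d+1)/2$, by means of the trace inner product. We write $\operatorname{Tr}X$ for the trace of such a matrix and $I_d$ for the unit matrix. The calculation in (a) below is the real form of a well-known one for isotropic states [6].

(3.3) *Let $C$ be the cone of positive semidefinite matrices, $d\ge2$, and let $v_0=I_d$.*

(a) *$\tau=d/2$. Under (2.1), for every $n$ and every index, the conclusion of Theorem 1 holds for*
$$D=\{X\mid X+\tfrac12(\operatorname{Tr}X)I_d\in C\}.$$
*For no $d\ge2$ can $\frac12$ be replaced by a smaller nonnegative number.*

(b) *For fixed $k\ge1$ we have $\tau_k\to k$ as $d=2^p\to\infty$.*

**PROOF.** (a): The map $WX=((\operatorname{Tr}X)I_d-X)/(d-1)$ is positive. It has $\|W\|=1$ and $\operatorname{tr}W=(d-m)/(d-1)=-d/2$. So $\tau\ge d/2$.

Put $b=I_d/d$, so that $D=C(b,d/2)$. For a standard Gaussian vector $u\in\mathbb R^d$,
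$$T_{b,d/2}X=X+\tfrac12(\operatorname{Tr}X)I_d=\tfrac12\,\mathbb E\big[(u^\top Xu)\,uu^\top\big].$$
Hence every positive $W$ satisfies
$$\operatorname{tr}(T_{b,d/2}W)=\tfrac12\,\mathbb E\big[u^\top W(uu^\top)\,u\big]\ge0.$$
By (1.2) this gives $\tau\le d/2$. By the Remark, this centre $b$ serves for all problems. The last assertion follows from (1.5)(b) and Theorem 2.

(b): For $i=0,\dots,k$, rotate the standard basis of $\mathbb R^2$ through the angle $i\pi/(2k+2)$ and form its $p$-th tensor power. This gives $k+1$ orthonormal bases $(u_{il})_{l=1}^d$ of $\mathbb R^d$. Inner products between vectors of different bases have modulus at most $\delta=\cos^p(\pi/(2k+2))$. Put $\varepsilon=k\delta$.

Let $H$ be the space of $(k+1)\times d$-arrays $x$ whose rows all have the same sum $\sigma(x)$. It has codimension $k$ and contains the array of ones. Define
$$VX=(u_{il}^\top Xu_{il})_{i,l},\qquad Zx=(1+\varepsilon)\sigma(x)I_d-\sum_{i,l}x_{il}\,u_{il}u_{il}^\top.$$
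Every row of $VX$ has sum $\operatorname{Tr}X$, so $VC\subseteq H_+$.

The cone $H_+$ is generated by the arrays with one entry $1$ in each row and zeros elsewhere. For such an array, the Gram matrix of the $k+1$ selected vectors has eigenvalues at most $1+k\delta$. Hence $Zx\in C$, and therefore $W=ZV\in\mathcal W_k$. Now
$$\operatorname{tr}W=(1+\varepsilon)d-(k+1)d=-(k-\varepsilon)d,\qquad\|W\|\le(1+\varepsilon)d.$$
By (1.4) and (1.5)(a), $(k-\varepsilon)/(1+\varepsilon)\le\tau_k\le k$. Since $\varepsilon\to0$ as $p\to\infty$, this proves (b). ∎
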